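# Fair and Equitable Facility Location When Neighborhoods Miss Some Property Values

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the choice of $k$ reps (representatives) from $n$ agents in a metric space, where each agent has one property value and each value has an exact, feasible quota. Sternbach and Cohen showed that every agent can have a rep within 3 times the radius of a neighborhood containing $n/k$ agents and *all* values with a positive quota. We extend the ratio 3 to neighborhoods that miss some values. If the values present have total quota $h$, our polynomial-time lottery gives the agent ratio 3 with probability at least $\gamma_k h/k$, where $\gamma_k\ge 1-1/e$ and $\gamma_k\to1$ as $k\to\infty$. Every outcome meets the quotas and satisfies a sharper form of the original guarantee. In the worst case, no finite ratio is attainable with probability above $h/(k-1)$. If some value has quota zero, no ratio below 3 can be guaranteed with any fixed positive probability.

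## KEYWORDS

Facility Location; Equity Constraints; Individual Fairness; Lotteries

## 1 INTRODUCTION

A committee drawn from a large population often has two duties. It should have a member near each agent, and it should contain a prescribed number of members from each social group. These duties conflict when the groups live apart. Sternbach and Cohen [12] reconcile them by enlarging each agent's neighborhood until it contains every group that has a quota. They then achieve distance ratio 3, which is optimal. For neighborhoods that contain fewer groups, their theorem has only negative results. Our goal is to determine what can be promised for these smaller neighborhoods, while keeping both the quotas and the existing guarantee.

*Example 1.1.* A health board has 20 seats, split 9, 9 and 2 among three language groups. The third group lives in one remote valley. Consider a resident of the capital whose nearest 5% of the population lives within 4 km and includes both large groups. The valley is 300 km from her, so the guarantee of [12] promises her a rep within 900 km. The distant group holds only a tenth of the seats, yet it determines her entire guarantee.

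Our results give a lottery over boards with the exact 9, 9, 2 split in which she always has a rep within 308 km. With probability at least $18/20$, she has one within 12 km. The corresponding promises hold for all residents at once. ◻

Fair facility location was introduced by Jung, Kannan and Lutz [8], who obtained ratio 2 without quotas. The equitable version is due to [12] and is developed further in [4]. We have seen only the abstract of [4], so our comparisons are with the statements in [12]. Quotas on centers also appear in matroid center [2] and fair $k$-center [9], where approximating within a factor below 3 is NP-hard [13]. Bajpai et al. [1] give a 3-approximation with agent-specific radii under a matroid constraint. That guarantee is relative to the optimal ratio, which can be unbounded for the neighborhoods that we consider.

Lotteries with a radius and a probability for each agent were studied by Harris et al. [6]. Without quotas, they preserve the probabilities while stretching the radii by 9, or by 3 when all radii or all probabilities are equal. The factor 9 was extended to matroids in [1]. These results assume that the demands can be met, at least fractionally, at the given radii. Ours need not be (Theorem 2.5). Ebadian and Micha [5] study random panels that are proportionally representative in a metric space, without quotas. We borrow the greedy choice of disjoint neighborhoods from [7, 8, 11]. Ordering agents by a radius plus a connection cost is an idea familiar from [3].

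## 2 CONTRIBUTIONS

We use the model of [12]. Let $P$ be a set of $n$ agents with a metric $d$. Each agent has a value in a set $C$, and $S_c$ denotes the agents of $S\subseteq P$ with value $c$. An *equity constraint* $\mathcal E$ gives each value a quota $\mathcal E(c)\in\{0,1,2,\dots\}$. Let $k=\sum_c\mathcal E(c)\ge1$, and let $\ell$ be the number of positive quotas. A set $S$ is *equitable* if $|S_c|=\mathcal E(c)$ for all $c$. Throughout, we assume $|P_c|\ge\mathcal E(c)$, so that equitable sets exist.

The *neighborhood radius* $NR_k(x)$ is the least radius whose ball around $x$ has at least $n/k$ agents. For $NR_{f,\mathcal E}(x)$, the ball must also contain $f$ distinct values with positive quotas. We write $\alpha^*_{f,\mathcal E}(P)$ for the least $\alpha$ such that some equitable $S$ has $d(x,S)\le\alpha NR_{f,\mathcal E}(x)$ for all $x$. An algorithm is *$(f,\alpha)$-fair* if it always returns such a set.

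Theorem 2.1 of [12] gives an $(\ell,3)$-fair polynomial algorithm and shows that 3 cannot be lowered. It also shows that $\alpha^*_{0,\mathcal E}$ is unbounded, and that two threshold problems with $f<\ell$ are NP-complete.

We measure a neighborhood by the quotas of its values. For a *level* $h\in\{1,\dots,k\}$, let $D_h(x)$ be the least radius such that the values present in the ball around $x$ have total quota at least $h$. We say that $S$ *serves $x$ at level $h$* if
$$d(x,S)\le 2NR_k(x)+D_h(x).$$
Service at one level implies service at all higher levels. If a ball of radius $R$ around $x$ has $n/k$ agents and values of total quota $h\ge1$, then service at level $h$ gives $d(x,S)\le3R$.

In particular, for $1\le f\le\ell$ let $h_f$ be the sum of the $f$ smallest positive quotas. Then
$$\text{service at level } h_f \quad\text{implies}\quad d(x,S)\le 3NR_{f,\mathcal E}(x).$$
Note that $h_\ell=k$. Finally, let
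$$\beta=\big\lceil(4k^2\ln k)^{1/3}\big\rceil,\qquad \gamma_k=\max\{1-1/e,\ 1-4\beta/k\},$$
so that $\gamma_k=1-O((\log k/k)^{1/3})$.

**Theorem 2.1.** *Each of the following is achieved by a polynomial algorithm whose output is always equitable and always serves every agent at level $k$:*

1. *deterministically, for all levels $h$ at once, at least $hn/k$ agents are served at level $h$;*
2. *for any one prescribed level $h$, each agent is served at level $h$ with probability at least $h/k$;*
3. *for all levels $h$ at once, each agent is served at level $h$ with probability at least $\gamma_k h/k$.*

All three algorithms are $(\ell,3)$-fair, and they improve on that bound. Since $NR_{\ell,\mathcal E}=\max\{NR_k,D_k\}$, the guarantee of [12] is $3\max\{NR_k,D_k\}$. Ours is $2NR_k+D_k$, which is strictly smaller unless the two radii coincide. With a single value, it is the bound $2NR_k$ of [8].

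The main gain is for $0<f<\ell$. By Item 3, one lottery gives every agent ratio 3 with respect to every $NR_{f,\mathcal E}$, with probability at least $\gamma_k h_f/k$. Theorem 2.5 below shows that this probability is asymptotically optimal and that the distance bound is tight.

We begin with the tools common to all three items. Let $q=\lceil n/k\rceil$. For each $x$, fix a *neighborhood* $N(x)$ consisting of $q$ agents within distance $NR_k(x)$ of $x$, including $x$. At most $k$ neighborhoods can be pairwise disjoint.

A *request* is a pair $(x,h)$ of an agent and a level. Its *key* is $\kappa(x,h)=NR_k(x)+D_h(x)$. A *plan* is a set of requests in which, for every $g\le k$, at most $g$ requests have level at most $g$. This is the classical parking condition [10].

**Lemma 2.2.** *Given a plan, we can find in polynomial time an equitable set $S$ with the following property. If $(z,g)$ is in the plan, $N(z)$ meets $N(x)$, and $\kappa(z,g)\le\kappa(x,h)$, then $S$ serves $x$ at level $h$.*

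*Proof.* Start with $S=\emptyset$ and go through the plan by nondecreasing level. The $i$-th request $(z,g)$ has $g\ge i$, and at this point $|S|\le i-1$. The values within distance $D_g(z)$ of $z$ have total quota at least $i$, so one of them, say $c$, has $|S_c|<\mathcal E(c)$. Take an agent of value $c$ within this distance, and add it to $S$ unless it is already there. At the end, fill the remaining quotas arbitrarily.

Now $d(z,S)\le D_g(z)$ for every $(z,g)$ in the plan. Under the hypotheses of the lemma,
$$d(x,S)\le NR_k(x)+NR_k(z)+D_g(z)\le NR_k(x)+\kappa(x,h)=2NR_k(x)+D_h(x).\qquad ◻$$

*Proof of Theorem 2.1, Item 1.* In step $i=1,2,\dots$, consider the agents whose neighborhoods are disjoint from $N(z_1),\dots,N(z_{i-1})$. If there are none, stop. Otherwise, let $z_i$ be one that minimizes $\kappa(\cdot,i)$. There are at most $k$ steps, so the requests $(z_i,i)$ form a plan. Apply Lemma 2.2.

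For an agent $x$, let $i(x)$ be the first $i$ such that $N(z_i)$ meets $N(x)$. Then $x$ was considered in step $i(x)$, and hence is served at level $i(x)\le k$. Every $p\in N(z_i)$ has $i(p)\le i$, because $p\in N(p)$. Thus, if there are at least $h$ steps, at least $hq\ge hn/k$ agents are served at level $h$. If there are fewer steps, all agents are. ◻

Item 1 may favor the same agents every time, which is the reason for using a lottery. The obstacle is that different levels order the agents differently. One could fix the greedy centers of [8] and give them distinct random levels, but the triangle inequality then gives only $4NR_k+D_h$, that is, ratio 5. We therefore choose the centers adaptively.

**The lottery.** Assume $k\ge2$, since for $k=1$ Item 1 implies the other items. The parameters are integers
$$0=b_0<b_1<\dots<b_r=b<k\qquad\text{and}\qquad 0\le T_1\le\dots\le T_{k-1},$$
with $T_h=0$ for $h\le b$. Let $\sigma=1/k^2$ and $\tau_h=1-(1-\sigma)^{T_h}$.

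The first $b$ seats are divided into $r$ *pools*, each handed out by sampling without replacement. The other seats are handed out by coin tosses, or go to requests of level $k$. We maintain the following counters.

- Pool $i$ has $a_i$ unused seats, initially $b_i-b_{i-1}$. It has performed $t_i$ tests, initially 0.
- Each agent $p$ has a counter $m_p$, initially 0.
- For $b<g<k$, the number of requests of level at most $g$ accepted by a coin is $A_g$. Level $g$ is *full* if $A_g\ge g-b$.

An agent $x$ is *hit* once $N(x)$ meets the neighborhood of an accepted request. We process all $nk$ requests by nondecreasing key, breaking ties in a fixed way. A request $(x,h)$ is skipped if $x$ is hit. Otherwise we perform the following steps, stopping as soon as the request is accepted.

- **(A)** If $h=k$, accept.
- **(B)** Go through the pools $i$ with $b_i\le h$. If $N(x)$ is disjoint from all sets tested so far in pool $i$, then *test* $N(x)$ in that pool. The test accepts with probability $a_i/(k-t_i)$. It increases $t_i$ by one and, if it accepts, decreases $a_i$ by one.
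- **(C)** If $h>b$ and no level $g\ge h$ is full, repeat the following while $m_p<T_h$ for all $p\in N(x)$. Toss a coin that accepts with probability $\sigma$. If it fails, increase $m_p$ by one for every $p\in N(x)$.

The sets tested in one pool are pairwise disjoint, so $t_i<k$ before each test. Also, $0\le a_i\le k-t_i$ always holds, since a test must accept when $a_i=k-t_i$ and cannot accept when $a_i=0$. The probabilities in (B) are therefore well defined.

The accepted requests form a plan. Indeed, let $g<k$. The requests of level at most $g$ accepted in (B) come from pools with $b_i\le g$, so there are at most $\min\{g,b\}$ of them. At most $\max\{0,g-b\}$ such requests are accepted in (C). For $g=k$, note that accepted requests have pairwise disjoint neighborhoods.

We output the set given by Lemma 2.2. If $x$ is hit by the time that $(x,h)$ has been processed, then $x$ is served at level $h$. By (A), every agent is always served at level $k$.

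**Lemma 2.3.** *Let $\Phi$ be the event that some level becomes full. For an agent $x$ and a level $h<k$, let $F=\prod_{i:\,b_i\le h}\big(1-(b_i-b_{i-1})/k\big)$. The probability that $x$ is not served at level $h$ is at most*
$$(1-\tau_h)F+\tau_h\Pr[\Phi].$$

*Proof.* At any moment, let $I$ be the set of pools $i$ with $b_i\le h$ in which no tested set meets $N(x)$. Let $m$ be the number of failed coin tosses made for neighborhoods that meet $N(x)$. Define
$$\Psi=\mathbf 1[x\text{ is not hit}]\cdot(1-\sigma)^{-m}\prod_{i\in I}\Big(1-\frac{a_i}{k-t_i}\Big).$$
For $i\in I$, the set $N(x)$ and the $t_i$ tested sets are pairwise disjoint, so $t_i<k$. Initially $\Psi=F$. We claim that no step increases $\Psi$ in conditional expectation. Let the step concern the neighborhood $N(z)$.

- *A test in a pool $i\in I$, where $N(z)$ meets $N(x)$.* Acceptance makes $\Psi$ zero. Failure has probability $1-a_i/(k-t_i)$, and it removes exactly this factor from $\Psi$.
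- *A test in a pool $i\in I$, where $N(z)$ is disjoint from $N(x)$.* We have $t_i+2$ pairwise disjoint neighborhoods, so $k-t_i\ge2$. Only the factor of pool $i$ changes. Its new expected value is
$$1-\frac{a_i-a_i/(k-t_i)}{k-t_i-1}=1-\frac{a_i}{k-t_i}.$$
- *A coin toss, where $N(z)$ meets $N(x)$.* Acceptance makes $\Psi$ zero. Failure has probability $1-\sigma$, and it divides $\Psi$ by $1-\sigma$.

Every other step leaves $\Psi$ unchanged or makes it zero. This proves the claim.

The process has a bounded number of steps, so $\mathbb E\Psi\le F$ just after $(x,h)$ has been processed. Let $U$ be the event that $x$ is not hit at that moment. On $U$, step (B) has ensured $I=\emptyset$, so $\Psi\ge1$.

On $U\setminus\Phi$, some $p\in N(x)$ has $m_p\ge T_h$. This is trivial for $h\le b$, and otherwise follows from step (C). Every toss counted by $m_p$ is also counted by $m$, so in this case $\Psi\ge1/(1-\tau_h)$. Hence
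$$\frac{\Pr[U\setminus\Phi]}{1-\tau_h}+\Pr[U\cap\Phi]\le F.$$
Multiplying by $1-\tau_h$ gives $\Pr[U]\le(1-\tau_h)F+\tau_h\Pr[U\cap\Phi]$. Outside $U$, the agent is served at level $h$. ◻

It remains to control $\Phi$. Although the tosses are made adaptively on overlapping neighborhoods, their successes obey the usual Chernoff estimate.

**Lemma 2.4.** *For $b<g<k$ and $\theta\ge1$, the final value of $A_g$ satisfies $\mathbb E\,\theta^{A_g}\le\exp((\theta-1)k\tau_g)$.*

*Proof.* Set $y_p=0$ if $p$ lies in the neighborhood of an accepted request. Otherwise, set $y_p=1-(1-\sigma)^{\max\{0,\,T_g-m_p\}}$. Let
$$M=\theta^{A_g}\prod_{p\in P}\big(1+(\theta-1)y_p\big)^{1/q}.$$
No $y_p$ ever increases. Thus $M$ can increase only at a coin toss for a request $(z,h)$ with $h\le g$.

Before such a toss, $z$ is not hit, and every $p\in N(z)$ has $m_p<T_h\le T_g$. Therefore $y_p=\sigma+(1-\sigma)y'_p$, where $y'_p$ is the value after a failure. Equivalently,
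$$\sigma\theta+(1-\sigma)\big(1+(\theta-1)y'_p\big)=1+(\theta-1)y_p .$$
Since $|N(z)|=q$ and the geometric mean of $q$ nonnegative numbers is concave,
$$\sigma\theta+(1-\sigma)\prod_{p\in N(z)}\big(1+(\theta-1)y'_p\big)^{1/q}\le\prod_{p\in N(z)}\big(1+(\theta-1)y_p\big)^{1/q}.$$
Acceptance increases $A_g$ by one and sets $y_p=0$ on $N(z)$. The last inequality thus says that $M$ does not increase in conditional expectation.

Initially $M=(1+(\theta-1)\tau_g)^{n/q}\le\exp((\theta-1)k\tau_g)$, and at the end $M\ge\theta^{A_g}$. ◻

*Proof of Theorem 2.1, Items 2 and 3.* Level $k$ has already been handled, so let $h<k$. For Item 2, use a single pool with $b_1=h$, and set every $T_g=0$. Lemma 2.3 bounds the probability of failure by $1-h/k$.

For Item 3, suppose first that $\gamma_k=1-1/e$. Use $k-1$ pools of one seat each, and set every $T_g=0$. By Lemma 2.3 and concavity in $h$, the probability of service at level $h$ is at least
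$$1-(1-1/k)^h\ge(1-1/e)\,h/k.$$

Otherwise, let $b=\beta$ and $\varepsilon=b/k$. Then $1/k\le\varepsilon<1/4$ and $\varepsilon^2b\ge4\ln k$. Use $b$ pools of one seat each. Let $T_g$ be the largest nonnegative integer for which
$$k\tau_g\le\max\{0,(1-\varepsilon)g-b\}.$$
These integers are nondecreasing, and they vanish for $g\le b$. They are at most $k^2\ln k$, because $1-\tau_g\ge1/k$. So the algorithm is polynomial. By maximality,
$$\tau_g\ge(1-\varepsilon)g/k-\varepsilon-\sigma. \tag{1}$$

We first bound $\Pr[\Phi]$. Fix $g$ with $b<g<k$, and put $j=g-b$. If $T_g=0$, then $A_g=0$ and level $g$ never becomes full. Otherwise $0<k\tau_g\le j-\varepsilon g$. Apply Lemma 2.4 and Markov's inequality with $\theta=j/(j-\varepsilon g)$:
$$\Pr[A_g\ge j]\le\exp\Big(\varepsilon g+j\ln\Big(1-\frac{\varepsilon g}{j}\Big)\Big)\le\exp\Big(-\frac{\varepsilon^2g^2}{2j}\Big)\le e^{-\varepsilon^2b/2}\le k^{-2}.$$
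A union bound gives $\Pr[\Phi]\le1/k\le\varepsilon$.

For $h\le b$, Lemma 2.3 gives service with probability at least $1-e^{-h/k}\ge(1-\varepsilon/2)h/k$.

For $b<h<k$, we have $F=(1-1/k)^b$. Hence $F\ge1-\varepsilon$ and $1-F\ge\varepsilon(1-\varepsilon/2)$. By Lemma 2.3, the probability of service is at least
$$(1-F)+\tau_h\big(F-\Pr[\Phi]\big)\ge(1-2\varepsilon)(\varepsilon+\tau_h)\ge(1-2\varepsilon)^2\,\frac hk\ge(1-4\varepsilon)\frac hk .$$
The middle inequality uses (1) and $\sigma\le\varepsilon h/k$. ◻

Only Lemma 2.2 used the form of the equity constraint. Suppose instead that $S$ must be a base of a rank-$k$ matroid on $P$, given by an independence oracle. Let $D_h(x)$ be the least radius whose ball has rank at least $h$. Lemma 2.2 then follows from the augmentation property, so Theorem 2.1 holds in this setting too.

We now return to quotas and show how little room is left for improvement. The lower bounds apply regardless of running time.

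**Theorem 2.5.** *Fix an equity constraint $\mathcal E$ with $k\ge2$, and let $1\le f\le\ell$.*

1. *Suppose that $h_f\le k-2$. For all $\alpha,\eta>0$ there is a set $P$ with two properties. Every equitable $S$ satisfies $d(x,S)\le\alpha NR_{f,\mathcal E}(x)$ for at most $(h_f/(k-1)+\eta)n$ agents. Under every lottery over equitable sets, some agent satisfies this inequality with probability at most $h_f/(k-1)$.*
2. *If $h_f\ge k-1$, then $\alpha^*_{f,\mathcal E}(P)\le3$ for all $P$. Hence $\alpha^*_{f,\mathcal E}$ is bounded if and only if $h_f\ge k-1$.*
3. *Suppose that some value has quota zero. For all $\delta,\eta>0$ there is a set $P$ with the following property. Under every lottery over equitable sets, some agent $x$, with $NR_k(x)=1$ and $D_1(x)=\dots=D_k(x)=\delta$, has $\Pr[d(x,S)<2+\delta]\le\eta$.*

Item 1 shows that, at the levels $h_f$, the fraction and the probabilities in Theorem 2.1 are optimal up to a factor that tends to 1 with $k$. This is so even if 3 is replaced by an arbitrarily large constant. Item 2 extends the unboundedness result of [12] to every $f<\ell$, with a single exception: $f=\ell-1$ when all positive quotas equal 1. Item 3 shows that $2NR_k+D_h$ is tight at every level and for every positive proportion between the two radii. Taking $\delta=1$ gives the tightness of the ratio 3 for every $f$.

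*Proof.* (1) Let $V$ consist of $f$ values with the smallest positive quotas. Take $k-1$ clusters of $L\ge k$ agents each. Every cluster uses only values in $V$, and has at least $\mathcal E(c)$ agents of each value $c\in V$. One more group, of $k-h_f$ agents, supplies the other quotas. Distances are 1 inside a cluster or group, and $\alpha+1$ otherwise.

Since $k<n\le kL$, every agent in a cluster has $NR_{f,\mathcal E}=1$. An equitable set has exactly $h_f$ reps in the clusters. So at most $h_f$ of the $k-1$ clusters contain an agent within distance $\alpha$ of a rep. Averaging over the agents in clusters gives the claim about lotteries. At most $h_fL+k$ agents satisfy the inequality, which gives the other claim when $L$ is large.

(2) The case $f=\ell$ follows from Theorem 2.1. Otherwise, the $\ell-f$ largest quotas sum to 1. Thus $f=\ell-1$, all positive quotas are 1, and $\ell=k$.

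Scan the balls of radius $NR_{f,\mathcal E}(x)$ around the agents $x$ by nondecreasing radius, keeping each ball that is disjoint from those already kept. At most $k$ balls are kept, and each contains at least $k-1$ values with positive quota. If $k$ balls are kept, they cover $P$, and so together they contain all $k$ such values. By Hall's theorem, we can choose one agent from each kept ball so that their values are distinct and have positive quota. Complete this choice to an equitable set. The ball of any agent meets a kept ball of no larger radius, which gives ratio 3. The final assertion now follows from Item 1.

(3) Take a set $Y$ of $L\ge\max\{k,k/\eta\}$ agents and a set $H$ of $L(k+1)$ agents, all with a value of quota zero. For each $x\in Y$, add a group $G_x$ of $k$ agents, with $\mathcal E(c)$ agents of each value $c$. Join $x$ to every agent of $H$ by an edge of length 1, and to every agent of $G_x$ by an edge of length $\delta$. Use the shortest-path metric.

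Here $n=2L(k+1)$, so $k+1<n/k\le|H|$. A ball of radius less than 1 around $x\in Y$ has at most $k+1$ agents. Hence $NR_k(x)=1$, and clearly $D_h(x)=\delta$ for all $h$.

An equitable set lies in the union of the groups $G_x$ and meets at most $k$ of them. If it misses $G_x$, then $d(x,S)=2+\delta$. Under any lottery, some $G_x$ is met with probability at most $k/L\le\eta$. ◻

## 3 CONCLUSION

We showed that the ratio 3 for fair and equitable facility location extends, with an asymptotically optimal probability, to neighborhoods that miss some property values. That probability is essentially the share of the seats held by the values that are present. The quotas remain exact, and the guarantee for neighborhoods containing all values becomes sharper.

Two small gaps remain. We obtain probability $h/k$ for any one level, but we have not been able to remove the factor $\gamma_k$ when all levels are treated at once. The upper bound on the probability is $h/(k-1)$ rather than $h/k$. It would also be interesting to obtain similar guarantees when agents have several properties, each with its own quotas.
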